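# Reachability and payments in fee-free Automated Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of automated market makers (AMMs) swap, deposit and redeem tokens, spending only what is in their wallets. We ask which states a group of users can bring about, and in how many transactions. We work in the fee-free, real-valued model of Bartoletti, Chiang and Lluch-Lafuente, with any swap rate function that has the five properties identified there. We characterise reachability exactly, which gives a polynomial-time test for the constant product. When $n$ users own all the liquidity of $m$ AMMs, $15nm$ transactions suffice whatever the amounts, and $nm$ can be necessary. We then consider connected networks whose liquidity belongs to idle users, and swap curves with continuous positive curvature. Among users with balances of order $\varepsilon$, paying a fixed fraction of a balance and restoring the network takes $\Theta(1/\varepsilon)$ transactions in a tree, $\Theta(1/\sqrt\varepsilon)$ in an arbitrage-free network with a cycle, and $\Theta(1)$ if some cycle offers arbitrage. In the same setting, capital $\varepsilon$ replaces a flash loan in any profitable strategy that creates no AMM, at a cost of $\Theta(\log(1/\varepsilon))$ transactions.

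## 1. Introduction

An *Automated Market Maker (AMM)* is a contract that holds reserves of two tokens. Traders swap one token for the other, while liquidity providers deposit reserves in exchange for shares that they can later redeem. The theory of [BCL22a] treats a network of AMMs, together with the wallets of its users, as a transition system. It proves that certain quantities are preserved, and that certain transactions can be merged or reversed.

These results leave open how much freedom the users have. For instance, the system has no transaction that sends tokens from one user to another, yet sandwich attacks show that value does travel between wallets. Can cooperating users redistribute their tokens at will and leave every AMM as they found it? Does a conservation law stop them? If not, how long does it take? The discussion after Theorem 4.11 of [BCL22a] suggests that any sequence of transactions can be compressed into a single one. This is true when one user repeats one action on one AMM, but it fails in general.

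We determine both what is reachable and the order of magnitude of the cost. The two answers depend on different things. Reachability depends on little more than two conservation laws. The cost depends on who owns the liquidity, and on whether the network contains a cycle.

### 1.1. Contributions

Throughout, amounts are real numbers and there are no fees. The swap rate function is output-bounded, strictly monotonic, additive, reversible and homogeneous.

1. We characterise the states that a coalition can reach while the other users are idle (Theorem 3.4). The result covers any number of users and AMMs, deposits and redeems, zero balances, and the creation of AMMs. For the constant product and rational states, reachability is decidable in polynomial time (Corollary 3.5).

2. If a coalition of $n$ users owns all the shares, then every reachable state with $m$ AMMs is reachable in $15nm$ transactions. This is optimal up to the constant (Theorem 3.6).

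3. We compute the cost of redistributing balances of order $\varepsilon$ through a fixed connected network with idle liquidity providers and a smooth swap curve (Theorem 4.1). Moving value $a$ costs $\Theta(1+a/\varepsilon^2)$ transactions in a tree, but only $\Theta(1+\sqrt a/\varepsilon)$ if there is a cycle and no arbitrage. With arbitrage it costs $\Theta(1)$. The lower bounds allow arbitrary swaps, deposits and redeems.

4. In such a network, a user with any positive capital $\varepsilon$ can reproduce every profitable flash-loan strategy that creates no AMM. For a fixed strategy she needs $\Theta(\log(1/\varepsilon))$ transactions (Theorem 4.3).

Proofs are in the Appendices.

### 1.2. Related Work

The closest result is Theorem 4 of Huang, Wang and Wang [HWW26]. It concerns one fee-free AMM and two traders who do not provide liquidity. From a state with positive holdings, finitely many swaps reach every other such state with the same token totals and the same value of the trading function. The authors note that this extends to more traders. Thus the possibility of reallocating tokens through a single AMM is already known. Theorem 3.4 extends that result to the whole transition system of [BCL22a]. To our knowledge, the bounds on the number of transactions have no counterpart in earlier work.

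Lee [Lee23] studies reachability preorders of general market systems and proves that invariants exist. His examples include the liquidity per share of a constant product AMM, which is one of our conservation laws. Homogeneous trading functions are constructed in [ACD+23], and trading functions are derived from axioms in [FPW24, AD26]. Lemma 2.1 is a routine version of these constructions for swap rate functions.

Routing and arbitrage in networks are convex problems [DEP21, ACEB22], in which constraints are put on the trader's *net* trade. We require every intermediate transaction to be funded, and Theorem 4.3 measures the difference. Flash loans are studied in [QZLG21]. Our four-swap payment is a cooperative form of the sandwich attack [ZQT+21, BCL22b].

Two ideas come from other fields. Deducing global reachability from small closed loops, whose effect is of second order, is standard in nonholonomic control [Mon02]. Combining conservation equations with a greedy test on supports resembles the characterisation of reachability in continuous Petri nets [FH15].

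## 2. A formal model of Automated Market Makers

We recall the model of [BCL22a].

### 2.1. States and transactions

**States.** Fix a finite set of *atomic tokens*. Each unordered pair $e=\{\tau_0,\tau_1\}$ of distinct atomic tokens is a *minted token*. A state $\Gamma$ consists of finitely many wallets $\mathsf A[\sigma]$, holding nonnegative amounts of tokens, and of at most one AMM $\{r_0:\tau_0,\ r_1:\tau_1\}$ for each pair $e$. We call this AMM $e$, and write $R_e=(r_0,r_1)$ for its reserves, which are positive.

The *supply* $S_\Gamma\tau$ is the total amount of $\tau$ in wallets and reserves. We require that $S_\Gamma e>0$ exactly when the AMM $e$ exists. Units of $e$ are also called *shares*.

**Transactions.** A user can fire any of the following, provided that her wallet covers what she pays.

- *Swap.* She pays $x>0$ units of $\tau_0$ into $e$, and takes out $x\cdot SX(x,r_0,r_1)$ units of $\tau_1$. The opposite direction uses $SX(x,r_1,r_0)$.
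- *Deposit.* For some $q>0$, she adds $(q/S_\Gamma e)R_e$ to the reserves and receives $q$ new shares.
- *Redeem.* She burns $q$ shares, with $0<q<S_\Gamma e$, and takes out $(q/S_\Gamma e)R_e$.
- *Creation.* If $e$ does not exist, she creates it by paying positive reserves $(r_0,r_1)$, and receives $r_0$ shares.

AMMs are never removed. For a set $\mathcal C$ of users, called a *coalition*, we write $\Gamma\to^*_{\mathcal C}\Gamma'$ if some finite sequence of transactions by its members leads from $\Gamma$ to $\Gamma'$. The other users are *idle*.

### 2.2. The swap rate function

The function $SX$ is nonnegative. We always assume the five properties of [BCL22a, §5]. Writing $\beta=SX(x,r_0,r_1)$, they are:

- *output-boundedness:* $\beta x<r_1$;
- *strict monotonicity*, of which we only use that $\beta$ strictly decreases in $x$;
- *additivity:* $(x+y)\,SX(x+y,r_0,r_1)=\beta x+y\,SX(y,r_0+x,r_1-\beta x)$;
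- *reversibility:* $SX(\beta x,r_1-\beta x,r_0+x)=1/\beta$;
- *homogeneity:* $SX(cx,cr_0,cr_1)=\beta$ for all $c>0$.

The main example is the *constant product* $SX(x,r_0,r_1)=r_1/(r_0+x)$.

**Lemma 2.1 (Swap curves).** *There are $\alpha\ge0$ and a strictly convex decreasing bijection $f=f^{-1}$ of $(\alpha,\infty)$ with the following properties.*

*(a) For each $R\in\mathbb R_{>0}^2$ there is a unique $L(R)>0$ such that $R/L(R)$ lies on the graph of $f$.*

*(b) Given enough funds, a swap can turn reserves $R$ into $R'\ne R$ if and only if $L(R')=L(R)$.*

*(c) $L$ is continuous, symmetric and homogeneous of degree one. The sets $\{L>c\}$ are convex. The range of $L(1,\cdot)$ is $(0,1/\alpha)$, where $1/0=\infty$.*

The *swap curve* through $R$ is the graph of $F(u)=L(R)f(u/L(R))$. We call $SX$ *smooth* if $f$ is $C^2$ and $f''>0$. The constant product is smooth, with $\alpha=0$ and $L(r_0,r_1)=\sqrt{r_0r_1}$.

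### 2.3. Known structural properties

Given positive prices $P$ for the atomic tokens, value a share at the price of its fraction of the reserves. The *net worth* of a user is the value of her wallet. We use three facts from [BCL22a]. Each is a one-step calculation, valid for all the states above.

- **(F1)** Transactions preserve the supply of atomic tokens (Lemma 4.3).
- **(F2)** Every transaction other than a creation can be undone by one transaction of the same user (Theorems 4.11 and 5.9).
- **(F3)** Deposits and redeems preserve each user's net worth (Lemma 4.5). A swap of $x:\tau_0$ at rate $\beta$ changes each user's net worth by at most $x\,|\beta P\tau_1-P\tau_0|$ in absolute value (Lemma 3.2).

## 3. Reachability

### 3.1. Payments

A *payment* of $a:\tau$ from $\mathsf A$ to $\mathsf B$ is a sequence of transactions whose only overall effect is to move $a$ units of $\tau$ from the wallet of $\mathsf A$ to that of $\mathsf B$. The next lemma realises a payment in four swaps. Both users need some working capital, which we call the *float*. Crucially, the float is bounded by the size of the AMM, however large $a$ is.

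**Lemma 3.1 (Sandwich payment).** *Let an AMM $\{\tau_0,\tau_1\}$ have reserves $R$. There are a bound $H(R)$, satisfying $H(\delta R)=\delta H(R)$ for $\delta>0$, and floats $h(a)\in(0,H(R))$ for all $a>0$, with the following property. If $\mathsf A$ holds at least $a+h(a)$ units of $\tau_0$ and $\mathsf B\neq\mathsf A$ holds at least $h(a)$, then four swaps pay $a:\tau_0$ from $\mathsf A$ to $\mathsf B$.*

*For fixed $R$ we have $h(a)\to0$ as $a\to0$. If $SX$ is smooth, then $h(a)=O(\sqrt a)$.*

**Example 3.2.** For the constant product, $a=2h^2/(r_0-h)$. With reserves $(6,6)$ and float $h=3$, user $\mathsf A$ pays $6:\tau_0$ to $\mathsf B$ as follows.

| Transaction | Wallet of $\mathsf A$ | Wallet of $\mathsf B$ | Reserves |
|---|---|---|---|
| (start) | $9:\tau_0$ | $3:\tau_0$ | $(6,6)$ |
| $\mathsf B$ swaps $3:\tau_0$ | $9:\tau_0$ | $2:\tau_1$ | $(9,4)$ |
| $\mathsf A$ swaps $9:\tau_0$ | $2:\tau_1$ | $2:\tau_1$ | $(18,2)$ |
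| $\mathsf B$ swaps $2:\tau_1$ | $2:\tau_1$ | $9:\tau_0$ | $(9,4)$ |
| $\mathsf A$ swaps $2:\tau_1$ | $3:\tau_0$ | $9:\tau_0$ | $(6,6)$ |

⋄

### 3.2. Conservation laws

The *liquidity per share* of an AMM $e$ is
$$\ell_\Gamma(e)=L(R_e)/S_\Gamma e .$$
The *token graph* $G_\Gamma$ has the atomic tokens as vertices and the AMMs as edges. Its connected components are the *markets* of $\Gamma$. A user is *present* in a set $K$ of atomic tokens if she holds a positive amount of some $\tau\in K$, or of some minted token $e\subseteq K$.

**Definition 3.3 (Compatibility).** Let $\Gamma$ and $\Gamma'$ have the same users, with $G_\Gamma\subseteq G_{\Gamma'}$. We say that $\Gamma'$ is *$\mathcal C$-compatible* with $\Gamma$ when:

1. the wallets of idle users are unchanged. Moreover, no balance or reserve changes in a market of $\Gamma'$ that has no AMM, or in which no member of $\mathcal C$ is present in $\Gamma$;
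2. $S_{\Gamma'}\tau=S_\Gamma\tau$ for every atomic token $\tau$;
3. $\ell_{\Gamma'}(e)=\ell_\Gamma(e)$ for every AMM $e$ of $\Gamma$;
4. for every market $K$ of $\Gamma'$, the same users are present in $K$ in the two states;
5. the new AMMs satisfy $\ell_{\Gamma'}(e)<1/\alpha$, and they can be listed as $e_1,\dots,e_k$ so that the following holds for each $j$. Some member of $\mathcal C$ is present, in $\Gamma$, in the components of both endpoints of $e_j$ in the graph $G_\Gamma+e_1+\dots+e_{j-1}$.

Conditions 2 and 3 are the conservation laws. The others describe who can act where. The next theorem shows that there are no further obstructions.

**Theorem 3.4 (Reachability).** *$\Gamma\to^*_{\mathcal C}\Gamma'$ if and only if $\Gamma'$ is $\mathcal C$-compatible with $\Gamma$.*

In particular, suppose that the token graph is connected and unchanged, that all users cooperate, and that no wallet is empty in either state. Then reachability is equivalent to conditions 2 and 3 alone.

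**Corollary 3.5.** *For the constant product and states given by rational numbers, $\Gamma\to^*_{\mathcal C}\Gamma'$ is decidable in polynomial time.*

### 3.3. Length of computations

Users who own all the shares can shrink the AMMs until the floats of Lemma 3.1 are negligible. The number of transactions then no longer depends on the amounts.

**Theorem 3.6 (Short computations).** *Let $|\mathcal C|=n$, and assume that no idle user holds shares in $\Gamma$. If $\Gamma\to^*_{\mathcal C}\Gamma'$ and $\Gamma'$ has $m$ AMMs, then $\Gamma'$ can be reached in at most $15nm$ transactions. For every $n\geq1$ and every token graph with $m$ edges, some such pair of states requires $nm$ transactions.*

## 4. The cost of idle liquidity

We now consider users who are small compared with the liquidity providers. Fix a state $\Delta$ whose token graph is connected and has at least one edge. All the users of $\Delta$ are idle. We add a coalition of $n$ new users with atomic balances $v=(v_{\mathsf A})_{\mathsf A}$, and call the resulting state $\Delta[v]$. We write $\operatorname{dist}(\Gamma,\Gamma')$ for the least number of transactions by the new users that lead from $\Gamma$ to $\Gamma'$.

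For smooth $SX$, the *internal exchange rate* of an AMM in $\Delta$ is
$$X(\tau_0,\tau_1)=\lim_{x\to0}SX(x,r_0,r_1)=-F'(r_0),$$
and $X(\tau_1,\tau_0)=1/X(\tau_0,\tau_1)$. An oriented simple cycle of the token graph is *profitable* if the product of the rates along it exceeds $1$.

Fix a spanning tree, and positive prices $P$ such that $X(\tau_0,\tau_1)=P\tau_0/P\tau_1$ on its edges. If no cycle is profitable, every cycle has product $1$, so this equation holds on all edges. We then say that $\Delta$ is *in equilibrium*.

### 4.1. Redistributing balances

**Theorem 4.1 (Cost of redistribution).** *Let $SX$ be smooth, $n\ge2$ and $0<\mu<1$, and let $\varepsilon>0$ be sufficiently small. Let $v\ne v'$ have all entries in $[\mu\varepsilon,\varepsilon]$, and the same total of each token. Put $a=\max_{\mathsf A}|P\cdot(v'_{\mathsf A}-v_{\mathsf A})|$. Then*
$$
\operatorname{dist}(\Delta[v],\Delta[v'])=
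\begin{cases}
\Theta(1+a/\varepsilon^2)&\text{if } G_\Delta\text{ is a tree},\\
\Theta(1+\sqrt a/\varepsilon)&\text{if } G_\Delta\text{ has a cycle and }\Delta\text{ is in equilibrium},\\
\Theta(1)&\text{if }\Delta\text{ has a profitable cycle}.
\end{cases}
$$
*The constants and the threshold for $\varepsilon$ depend only on $SX,\Delta,P,n,\mu$.*

For $a=\Theta(\varepsilon)$, the three costs have orders $1/\varepsilon$, $1/\sqrt\varepsilon$ and $1$.

The gap between the first two has a simple explanation. A swap moves value in proportion to its size, times the deviation of its rate from equilibrium. In a tree, the tokens that displace an AMM are tied up until it is restored, so the deviation stays $O(\varepsilon)$. On a cycle, the same tokens can be used again and again, and the deviation accumulates.

**Example 4.2.** Take constant product AMMs with reserves $(10^6,10^6)$. Let $\mathsf A$ and $\mathsf B$ hold $2:\tau_0$ each, and suppose that $\mathsf A$ wants to pay $1:\tau_0$. On a single AMM, repeating the sandwich with float $1$ takes $2\cdot10^6$ swaps.

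On a triangle of such AMMs, sending a total of $x$ units around the cycle loses $3x^2/(10^6+3x)$ units. This equals $1$ for $x\approx577.9$. So $\mathsf A$ goes around the triangle $578$ times, with at most one unit each time, and $\mathsf B$ then undoes her swaps. This makes the payment in $3468$ swaps. ⋄

### 4.2. Flash loans

Let the coalition be a single user $\mathsf A$. A *profitable flash-loan strategy* is a sequence of her transactions, without creations, of the form
$$\Delta\mid\mathsf A[b]\ \to^*\ \Delta'\mid\mathsf A[b+p].$$
Here the loan $b$ consists of atomic tokens. The profit $p\ge0$ is nonzero and may include shares.

**Theorem 4.3 (Flash loans).** *Fix such a strategy and a nonzero atomic balance $w$. For every $\varepsilon>0$,*
$$\Delta\mid\mathsf A[\varepsilon w]\ \to^*_{\{\mathsf A\}}\ \Delta'\mid\mathsf A[\varepsilon w+p].$$
*If $SX$ is smooth, the least number of transactions is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

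Within the network, a flash loan therefore saves transactions, but it gives no additional outcome to a user who owns anything at all.

## 5. Variants of the basic model

**Guards and price updates.** The guarded transactions of [BCL22a, §8.3] do not affect our results. Each has the effect of a plain transaction, and each plain transaction can be given tight guards. Updates of external prices are irrelevant too, since the transition rules do not mention them.

**Constant sum.** Theorem 3.4 fails for $SX=1$, which is neither strictly monotonic nor output-bounded. Taking all prices equal in (F3) shows that each user's net worth is then a further conserved quantity.

**Fees.** For the constant product with a trading fee [BCL22a, §8.1; DBL26], every swap strictly increases $r_0r_1/(S_\Gamma e)^2$. An AMM can then never be restored after a swap, and our results do not apply.

## 6. Conclusions

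In the fee-free model, token supply and liquidity per share, together with combinatorial conditions on who can act where, determine reachability. When the liquidity providers cooperate, linearly many transactions in $nm$ suffice. When they are idle and the swap curve is smooth, the cost of small payments falls into three regimes, according to whether the network has no cycle, only unprofitable cycles, or a profitable one. Reachability with trading fees, or with integer balances and rounding, remains open.

## Appendix A. Proofs for Section 2

### Proof of Lemma 2.1

Since $SX$ is nonnegative and strictly decreasing in $x$, it is positive. By output-boundedness, swaps keep the reserves in $\mathbb R^2_{>0}$.

Write $R\prec R'$ if a swap with input $\tau_0$ turns $R$ into $R'$. By reversibility, this holds exactly when a swap with input $\tau_1$ turns $R'$ into $R$. By additivity, $\prec$ is transitive, and any two successors of a point are equal or comparable. Additivity for input $\tau_1$ gives the same for predecessors. Hence "equal or comparable" is an equivalence relation.

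Each class is the graph of a strictly decreasing function. Its two projections are upward closed, since any amount can be swapped in. They have no least element, since one can always swap in the opposite direction. The function is therefore a decreasing bijection between open half-lines, and so it is continuous. The chord from $(r_0,r_1)$ to the point with abscissa $r_0+x$ has slope $-SX(x,r_0,r_1)$, which strictly increases in $x$. Thus the function is strictly convex.

Exchanging the coordinates maps classes to classes, since both directions use the same $SX$. So do dilations, by homogeneity. Let the graph of $f$ be the class of $(1,1)$. It is its own mirror image, so $f=f^{-1}$, with a domain of the form $(\alpha,\infty)$.

The map $u\mapsto f(u)/u$ is a continuous decreasing bijection from $(\alpha,\infty)$ to $(0,\infty)$. Let $\psi$ be its inverse. Then (a) holds with $L(r_0,r_1)=r_0/\psi(r_1/r_0)$. The level sets of $L$ are the dilations of the graph of $f$, hence the classes, which proves (b).

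Continuity and homogeneity of $L$ follow from the formula, and symmetry from $f=f^{-1}$. For $c>0$, the set $\{L>c\}$ is a dilation of the strict epigraph of $f$, so it is convex. For $c\le0$ it is the whole quadrant. Finally, $L(1,\cdot)=1/\psi$ has range $(0,1/\alpha)$. ∎

## Appendix B. Proofs for Section 3

### Proof of Lemma 3.1

Let $F=F^{-1}$ describe the swap curve through $R=(r_0,r_1)$. Its domain is $(\alpha L(R),\infty)$. Put $Y=(r_1-\alpha L(R))/2$. For $0\le y<Y$, define
$$u_i=F(r_1-iy)\quad(i=0,1,2),\qquad \varphi(y)=u_0-2u_1+u_2 .$$
Note that $u_0=r_0$. The function $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi(y)>0$ for $y>0$ by strict convexity. As $y\to Y$, $u_2$ tends to infinity while $u_1$ stays bounded, so $\varphi(y)\to\infty$.

Given $a>0$, take the least $y$ with $\varphi(y)=a$, and set
$$h(a)=u_1-u_0,\qquad H(R)=F(r_1-Y)-r_0 .$$
Then $0<h(a)<H(R)$, and $H$ scales linearly with $R$. By the intermediate value theorem, $y\to0$ as $a\to0$, and hence $h(a)\to0$. In the smooth case, $\varphi(y)\sim F''(r_1)y^2$ and $h\sim|F'(r_1)|y$, so $h(a)=O(\sqrt a)$.

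Since $u_2-u_1=a+h$, Lemma 2.1(b) gives the following four swaps.

1. $\mathsf B$ pays $h:\tau_0$ and receives $y:\tau_1$. The reserve of $\tau_0$ becomes $u_1$.
2. $\mathsf A$ pays $(a+h):\tau_0$ and receives $y:\tau_1$. The reserve becomes $u_2$.
3. $\mathsf B$ pays $y:\tau_1$ and receives $(a+h):\tau_0$. The reserve returns to $u_1$.
4. $\mathsf A$ pays $y:\tau_1$ and receives $h:\tau_0$. The reserve returns to $u_0$.

Each swap is funded, and together they form the payment. ∎

### Proof of Theorem 3.4

**Necessity.** Condition 2 is (F1). Swaps preserve both $L(R_e)$ and the supply of $e$, while deposits and redeems multiply them by the same factor. This gives condition 3.

Each transaction involves one wallet, and the tokens of one market of the resulting state. Its author both pays and receives positive amounts of those tokens, so she is present in that market before and after. Markets can only merge. By induction we obtain:

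> (∗) At every point of a computation from $\Gamma$, the users present in a current market $K$ are exactly those who were present in $K$ in $\Gamma$.

This gives condition 4. It also gives condition 1, because every transaction acts on an AMM and is fired by a member present in its market.

For condition 5, list the new AMMs in order of creation. The creator of $e_j$ holds both its tokens, so (∗) gives the required presence. The liquidity per share at creation is $L(1,r_1/r_0)<1/\alpha$, and it is preserved afterwards.

**Sufficiency.** Let $n=|\mathcal C|$, and let $m$ be the number of AMMs in $\Gamma'$. We count transactions in Steps 1 and 2 for later use.

Suppose that a user is present in a market but lacks one of its atomic tokens. Then one transaction, which we call an *acquisition*, gives her a new atomic token without exhausting any balance. If she holds no atomic token of the market, she redeems half of some holding of shares, and obtains two. Otherwise some AMM joins a token she holds to one she lacks, and she swaps half of the former.

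*Step 1: creating the new AMMs.* For $j=1,\dots,k$, take the member given by condition 5. By (∗), she can obtain both tokens of $e_j$ through acquisitions. By Lemma 2.1(c), there is $z>0$ with $L(1,z)=\ell_{\Gamma'}(e_j)$. She creates $e_j$ with reserves $(\delta,\delta z)$, where $\delta$ is small enough to leave her balances positive.

At most $2m$ atomic tokens are incident to AMMs, and no member acquires a token twice. This step therefore uses at most $2nm+m\le3nm$ transactions.

The state reached has the same token graph as $\Gamma'$. By necessity and the choice of $z$, it also satisfies conditions 1–4 with respect to $\Gamma'$. From now on we use no creations, so reachability is symmetric by (F2).

Distinct markets involve disjoint sets of tokens, so we treat them separately. Those covered by the second clause of condition 1 need no work. We may thus assume one market, with $m\ge1$ AMMs and $t\le m+1$ atomic tokens, in which members $\mathsf A_1,\dots,\mathsf A_n$ are present in both states, with $n\ge1$. Any other member holds none of its tokens in either state, and is ignored.

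*Step 2: tidy states.* Call a state *tidy* if:

- every member holds a positive amount of every atomic token;
- $\mathsf A_1$ holds shares of every AMM, and the other members hold no shares.

Each of our two states reaches a tidy state in at most $2nm$ transactions. First, each member makes at most $t-1\le m$ acquisitions. Then $\mathsf A_1$ makes a small deposit in each AMM. Finally, the other members redeem all their shares, which is allowed because $\mathsf A_1$ holds some.

It remains to connect any two tidy states that have the given idle wallets, atomic supplies, and values $\ell(e)$.

*Step 3: tidy states with equal reserves.* The reserves determine the supply $L(R_e)/\ell(e)$ of each $e$, and hence the shares of $\mathsf A_1$. So two such states differ only in the members' atomic balances, whose totals agree. Let all these balances be at least $2\eta>0$.

Cut the difference into $N$ equal parts. Each part is a sum of at most $(n-1)t$ payments to or from $\mathsf A_1$. For large $N$, the amounts in one part total less than $\eta$, and all their floats are less than $\eta$. After each part, the balances lie on the segment between the two given ones, so they are at least $2\eta$. Lemma 3.1 therefore realises all the payments.

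*Step 4: changing the reserves.* Let $s_e$ be the number of shares of $e$ held by idle users. Let $b_\tau$ be the supply of $\tau$ minus the amount in idle wallets. The reserves $R=(R_e)_e$ of our tidy states range exactly over
$$\Omega=\Big\{R\ :\ L(R_e)>\ell(e)\,s_e\ \text{ for all }e,\quad \sum_{e\ni\tau}R_e(\tau)<b_\tau\ \text{ for all }\tau\Big\}.$$
By Lemma 2.1(c), $\Omega$ is open and convex. By Step 3, mutual reachability induces an equivalence relation on $\Omega$.

Fix a tidy state with reserves $R$, and let $R'\in\Omega$. On each AMM, $\mathsf A_1$ first multiplies the reserves by $L(R'_e)/L(R_e)$, through a deposit or a redeem. She then moves them to $R'_e$ through a swap. Trivial steps are omitted.

Since $L$ is continuous, all amounts involved tend to $0$ as $R'\to R$. For $R'$ close to $R$, these transactions are therefore funded, and the result is tidy. Hence every equivalence class is open. Since $\Omega$ is connected, there is only one class. ∎

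### Proof of Corollary 3.5

Here $\alpha=0$, and condition 3 compares the rational numbers $r_0r_1/(S_\Gamma e)^2$ in the two states. Conditions 1, 2 and 4 are direct checks.

For condition 5, repeatedly add any new edge that currently meets the presence requirement. Adding an edge only enlarges components, so it never invalidates another edge. This procedure therefore adds all the new edges exactly when a suitable order exists. ∎

### Proof of Theorem 3.6

Perform Steps 1 and 2 of the proof of Theorem 3.4, applying Step 2 to both ends. This uses at most $7nm$ transactions. In each market that needs work, we are left with two tidy states, with reserves $R$ and $R'$, in which $\mathsf A_1$ owns all the shares. We now use $m$ and $t$ for this market. Let all the members' atomic balances in both states be at least $2\eta>0$.

For $0<\delta<1$, user $\mathsf A_1$ can redeem so that the reserves of the two states become $\delta R$ and $\delta R'$. This takes $2m$ transactions in total, and only increases her atomic balances.

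She then moves from $\delta R$ to $\delta R'$ in at most $2m$ transactions, as in Step 4. Any redeem is funded, because she owns all the shares. The atomic amounts she spends are proportional to $\delta$. Choose $\delta$ so small that they total less than $\eta$, and that $H(\delta R'_e)<\eta$ for every $e$ and both orientations.

The two states now differ only in atomic balances, all at least $\eta$. For each token, the members other than $\mathsf A_1$ who have a surplus pay it to $\mathsf A_1$. She then pays those who have a deficit. No balance falls below $\eta$ between payments, so by Lemma 3.1 each payment takes four swaps. This uses at most $4(n-1)t\le8(n-1)m$ transactions.

The transactions applied to the target end are reversed by (F2). Summing over the markets, the total is at most
$$7nm+4m+8(n-1)m\le15nm .$$

For the lower bound, start with $n$ users who own all the shares and each hold every atomic token. Let each make a small deposit in every AMM. This changes $nm$ balances of minted tokens, while a transaction changes at most one. ∎

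## Appendix C. Proofs for Section 4

We first isolate the part of the reserves that belongs to the idle users. Assume that $SX$ is smooth. For a state $\Gamma$ reached from $\Delta[v]$ without creations, put
$$\rho_e=\frac{S_\Delta e}{S_\Gamma e}\,R_e(\Gamma),\qquad z_e=\rho_e-R_e(\Delta).$$
We regard these as vectors indexed by the atomic tokens. Let $c$ be the sum of the coalition's atomic balances and of $\sum_e(R_e(\Gamma)-\rho_e)$. Since $S_\Gamma e\ge S_\Delta e$, both summands are nonnegative.

**Lemma C.1.**

*(a) $c+\sum_ez_e=\sum_{\mathsf A}v_{\mathsf A}$.*

*(b) The point $\rho_e$ lies on the swap curve through $R_e(\Delta)$. If the entries of $v$ are at most $1$, it lies on a compact arc of that curve which does not depend on $v$.*

*(c) Deposits and redeems do not move $\rho_e$. A swap on $e$ with input $x$ increases the input coordinate of $\rho_e$ by at most $x$. Its rate is the absolute slope of the chord traversed by $\rho_e$, measured as output over input.*

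*(d) If $\Delta$ is in equilibrium, then $P\cdot z_e\ge0$.*

*Proof.* Item (a) is (F1). For (b), conservation of $\ell(e)$ and homogeneity give $L(\rho_e)=L(R_e(\Delta))$. Both coordinates of $\rho_e$ are bounded by the token supplies, and the points of a swap curve with both coordinates below a given bound form a compact arc.

For (c), deposits and redeems scale $R_e$ and $S_\Gamma e$ by the same factor. A swap changes $\rho_e$ by $S_\Delta e/S_\Gamma e\le1$ times the change in $R_e$.

For (d), the tangent to the curve at $R_e(\Delta)$ is orthogonal to $P$, and a convex curve lies above its tangent. ∎

On these compact arcs, the slopes in either direction are bounded, bounded away from zero, and Lipschitz.

We also need a description of trades around a simple cycle through a token $\tau_*$. Start from the reserves of $\Delta$. Let $g(x)$ be the amount of $\tau_*$ obtained by sending $x:\tau_*$ around the cycle, passing on each output in full.

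The function $g$ is a composition of maps $x\mapsto r_1-F(r_0+x)$. Hence it is bounded and $C^2$, with $g(0)=0$, $g'>0$ and $g''<0$. Moreover, $g'(0)$ is the product of the internal exchange rates.

By additivity, the total output of each AMM on the cycle depends only on its total input. So several rounds with total input $x$ return $g(x)$ in total, and leave the same reserves as a single round with input $x$.

### Proof of Theorem 4.1

**Lower bounds.** At least one transaction is needed, since $v\ne v'$. This settles the third case. In the other two, $\Delta$ is in equilibrium.

Consider a computation of length $k$ from $\Delta[v]$ to $\Delta[v']$. It contains no creation, because AMMs are never removed. By Lemma C.1(a,d),
$$P\cdot c\le P\cdot\sum_{\mathsf A}v_{\mathsf A}=O(\varepsilon)$$
throughout the computation. Hence $c=O(\varepsilon)$, and every swap has input $O(\varepsilon)$.

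Suppose that $|z_e|\le\theta$ for all $e$ throughout the computation. By Lemma C.1(c) and the mean value theorem, every swap from $\tau_0$ to $\tau_1$ has rate $P\tau_0/P\tau_1+O(\theta)$. By (F3), each transaction then changes each net worth by $O(\varepsilon\theta)$. Some user's net worth changes by $a$ in absolute value, so
$$a=O(k\varepsilon\theta).\tag{1}$$

In any graph, each transaction moves each $\rho_e$ by $O(\varepsilon)$. We can thus take $\theta=O(k\varepsilon)$, and (1) gives $k=\Omega(\sqrt a/\varepsilon)$.

In a tree we can do better. By Lemma C.1(a), $\sum_ez_e=O(\varepsilon)$. If $\tau$ is a leaf with incident edge $e$, this gives $z_e(\tau)=O(\varepsilon)$. The other coordinate of $z_e$ is also $O(\varepsilon)$, because slopes on the arc are bounded. Deleting the leaf and repeating, we get $z_e=O(\varepsilon)$ for every edge. We can thus take $\theta=O(\varepsilon)$, and (1) gives $k=\Omega(a/\varepsilon^2)$.

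**Upper bounds.** Choose a token $\tau_*$ on a profitable cycle if there is one. Otherwise choose it on any cycle if there is one, and otherwise arbitrarily. Each operation below starts and ends with the reserves of $\Delta$.

*Step 1: one payment.* Suppose that $\mathsf A$ and $\mathsf B$ each hold at least $\mu\varepsilon/2$ of a token, and that $\mathsf A$ must pay $b\le\mu\varepsilon/4$ of it to $\mathsf B$.

By Lemma 3.1, there is a constant $\kappa>0$ such that amounts up to $\kappa\varepsilon^2$ have float at most $\mu\varepsilon/4$. Repeating the sandwich makes the payment in $O(1+b/\varepsilon^2)$ swaps. This works for every token.

If the token is $\tau_*$ and it lies on a cycle, there is a faster method. Orient the chosen cycle so that $g'(0)\le1$, with strict inequality if the cycle is profitable in the other direction. The loss $x-g(x)$ increases from $0$ to $\infty$. It is $\Omega(x^2)$ on $[0,1]$, and it is at least $(1-g'(0))x$. So the solution $x_b$ of
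$$x_b-g(x_b)=b$$
is $O(\sqrt b)$, and it is $O(b)$ in the profitable case.

User $\mathsf A$ sends a total of $x_b$ around the cycle, in $\lceil4x_b/(\mu\varepsilon)\rceil$ rounds with input at most $\mu\varepsilon/4$. Between rounds she has lost at most $b$, so every round is funded.

User $\mathsf B$ then fires the inverse swaps in reverse order. A reversed round spends the output of the original round and returns its input. Since $g'\le1$, that output is at most the input, and so at most $\mu\varepsilon/4$. Thus the balance of $\mathsf B$ does not decrease from one round to the next, and every round is funded.

At the end the AMMs are restored, $\mathsf A$ has lost $b$, and $\mathsf B$ has gained $b$. The cost is $O(1+\sqrt b/\varepsilon)$ swaps, and $O(1)$ in the profitable case.

*Step 2: one fair exchange.* Let $\{\tau_0,\tau_1\}$ be an edge of the spanning tree. In a *fair exchange*, $\mathsf A$ gives $x:\tau_0$ to $\mathsf B$, and $\mathsf B$ gives $(xP\tau_0/P\tau_1):\tau_1$ to $\mathsf A$. Suppose that both amounts are at most $\mu\varepsilon/4$, and that both users hold at least $3\mu\varepsilon/4$ of every token.

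First $\mathsf A$ swaps $x:\tau_0$ and obtains $y:\tau_1$, where
$$0\le xP\tau_0/P\tau_1-y=O(x^2).$$
Then $\mathsf B$ swaps $y:\tau_1$, which restores the AMM and gives him $x:\tau_0$. He pays the missing $O(\varepsilon^2)$ units of $\tau_1$ by Step 1. The exchange costs $O(1)$ swaps.

*Step 3: decomposition.* Fix a member $\mathsf A_1$. For every other member $\mathsf A$, write
$$v'_{\mathsf A}-v_{\mathsf A}=b_{\mathsf A}\mathbf 1_{\tau_*}+D_{\mathsf A},\qquad P\cdot D_{\mathsf A}=0,\qquad |b_{\mathsf A}|\le a/P\tau_* ,$$
where $\mathbf 1_\tau$ denotes one unit of $\tau$.

The vectors $\mathbf 1_{\tau_0}/P\tau_0-\mathbf 1_{\tau_1}/P\tau_1$, one for each edge of the spanning tree, form a basis of $P^\perp$. The totals of $v$ and $v'$ agree. Hence $v'-v$ is a sum of boundedly many operations between $\mathsf A_1$ and the other members: payments of $\tau_*$ of size $O(a)$, and fair exchanges of size $O(\varepsilon)$.

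Since $a=O(\varepsilon)$, there is an integer $N$, independent of $\varepsilon,v,v'$, such that these operations scaled by $1/N$ move at most $\mu\varepsilon/4$ of each token in total. Perform the scaled operations $N$ times.

After each repetition the balances lie on the segment from $v$ to $v'$, so they are at least $\mu\varepsilon$. Between operations they are at least $3\mu\varepsilon/4$. Steps 1 and 2 therefore apply to every operation, and give the three upper bounds. ∎

### Proof of Theorem 4.3

The strategy preserves the idle wallets, the atomic supplies, and every $\ell(e)$. These equalities persist when the loan $b$ is replaced by $\varepsilon w$ at both ends. User $\mathsf A$ is present in both resulting states, so Theorem 3.4 gives reachability. Now assume that $SX$ is smooth.

**Lower bound.** Set all prices to $1$, and let $W$ be the net worth of $\mathsf A$. For small $\varepsilon$, Lemma C.1(b,c) bounds all swap rates by a constant $M\geq1$. The input of a swap is at most $W$. By (F3), each transaction therefore multiplies $W$ by at most $1+M$.

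Initially $W=O(\varepsilon)$. At the end, $W$ is at least the value of $p$, which is a positive constant. So $\Omega(\log(1/\varepsilon))$ transactions are needed.

**Upper bound.** We first show that $\Delta$ has a profitable cycle. In the final state of the strategy, $c=b+\bar p$, where $\bar p\ge0$ is the nonzero vector of atomic tokens represented by $p$. By Lemma C.1(a), $\sum_ez_e=-\bar p$. In equilibrium this would contradict Lemma C.1(d).

Fix a profitable cycle. Take a shortest path from a token $\tau$ with $w(\tau)>0$ to this cycle, and call its endpoint $\tau_*$. The path shares no edge with the cycle. User $\mathsf A$ swaps $\varepsilon w(\tau)$ along the path and obtains $y=\Theta(\varepsilon)$ units of $\tau_*$. If the path is empty, then $y=\varepsilon w(\tau)$.

Since $g'(0)>1$, we can fix $x_0>0$ with $\gamma=g'(x_0)>1$. User $\mathsf A$ repeatedly sends $y$, together with all her profits so far, around the cycle. She truncates the last round so that the total input is exactly $x_0$. As $g'\ge\gamma$ on $[0,x_0]$, each full round multiplies her working capital by at least $\gamma$. So there are $O(\log(1/\varepsilon))$ rounds.

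She then swaps $y$ back along the path, which restores its AMMs. The state is now
$$\Delta_1\mid\mathsf A[\varepsilon w+p_1],\qquad p_1=(g(x_0)-x_0)\mathbf 1_{\tau_*},$$
where $\Delta_1$ and $p_1\ne0$ do not depend on $\varepsilon$.

The states $\Delta_1\mid\mathsf A[p_1]$ and $\Delta'\mid\mathsf A[p]$ have the same idle wallets, atomic supplies and values $\ell(e)$ as $\Delta$, and $\mathsf A$ is present in both. By Theorem 3.4, a fixed finite sequence of her transactions leads from the first to the second. This sequence remains funded when $\varepsilon w$ is added to her wallet, so it completes the computation in $O(1)$ further transactions. ∎
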